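# When the Embedding of Carmo and Jones's Dyadic Deontic Logics in HOL Is Strongly Faithful

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shallow embedding of Carmo and Jones's dyadic deontic logic in classical higher-order logic (HOL) with Henkin semantics is known to be faithful for the validity of propositional formulas. We prove that it is faithful for consequence from arbitrary sets of premises, also in the constant-domain first-order extension of the logic.

Keeping the truth clauses fixed, we then vary the conditions on the obligation function. The result holds for every set of universal first-order conditions. It also holds for fourteen of the sixteen systems that consist of Carmo and Jones's conditions (a), (b), their infinitary condition (c), and some of their conditions (d)–(g). For the other two systems the embedding is faithful for finitely many propositional premises, but propositional consequence is not compact and first-order validity is not recursively enumerable.

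## 1 Introduction

Dyadic deontic logics describe what is obligatory relative to a context. In the logics of Carmo and Jones [7, 8, 9, 10], a function $ob$ assigns to every set of worlds the propositions that are obligatory in it. The conditions imposed on $ob$ have been revised several times and remain under discussion [14, 15].

Benzmüller, Farjami and Parent [3, 4] embedded one of these logics, DDL, in HOL. Their theorem says that a propositional formula is valid in DDL if and only if its translation follows, in Henkin semantics, from eight HOL axioms. It does not cover infinite sets of premises or other conditions on $ob$, and quantified extensions are left as future work in [3].

All three questions lead to the same difficulty. A Henkin model interprets $ob$ only on the sets of worlds that it contains, whereas a deontic model must define $ob$, and satisfy the conditions, on *all* sets of worlds. The proof of Lemma 4 in [3] does not address the missing sets. We determine when $ob$ can be extended to them, and obtain the following results for the truth clauses of [3].

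- The embedding is *strongly faithful*, that is, faithful for arbitrary sets of premises, for constant-domain first-order DDL. The same holds for every system of universal first-order conditions, and for fourteen of the sixteen infinitary systems defined in Section 2 (Theorem 1).
- For the two remaining systems, the embedding is faithful for finite sets of propositional premises (Theorem 2).
- For these two systems, faithfulness fails for infinite sets of propositional premises and for first-order validity, and no other effective translation can restore it (Theorem 3).

The closest earlier work on the extension problem is Surendonk's theorem that non-iterative modal logics are neighbourhood canonical [17]; see also Forster and Schröder [11]. Our Lemmas 4 and 5 adapt the idea behind that theorem, which is to assemble an extension from finite Boolean subalgebras. This suffices for finitary conditions. It does not suffice for DDL, which requires closure under infinite intersections, and the main work of this article concerns that requirement. The negative first-order result follows the familiar strategy of interpreting arithmetic, which Kocurek, Walsh and Weiss [16] recently applied to Stalnaker's conditional logic. Kjos-Hanssen [15] classifies the finite models of the 1997 system. Recent faithfulness results for first-order modal logic [5], and for modal calculi [6], concern relational semantics, where the extension problem does not arise.

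Section 2 introduces the deontic logics and Section 3 recalls what we need about HOL. Section 4 defines the embedding and proves the three theorems. Section 5 concludes.

## 2 The Dyadic Deontic Logics of Carmo and Jones

Fix a countable vocabulary with infinitely many predicate and function symbols of each arity. *Formulas* are given by
$$\varphi ::= P(t_1,\dots,t_n)\mid t_1=t_2\mid\neg\varphi\mid\varphi\vee\varphi\mid\forall x\,\varphi\mid\Box\varphi\mid\Box_a\varphi\mid\Box_p\varphi\mid\bigcirc(\varphi/\varphi)\mid\bigcirc_a\varphi\mid\bigcirc_p\varphi ,$$
where the $t_k$ are first-order terms. The other connectives, $\bot$, $\exists$ and $\Diamond$ are the usual abbreviations. A formula is *propositional* if it contains no quantifiers and no terms.

A *model* is a tuple $M=\langle S,E,av,pv,ob,V\rangle$ with the following components.

- $S$ and $E$ are non-empty sets of worlds and of individuals.
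- $av,pv:S\to\mathcal P(S)$ satisfy $\emptyset\ne av(s)\subseteq pv(s)$ and $s\in pv(s)$.
- $ob$ is a function from $\mathcal P(S)$ to $\mathcal P(\mathcal P(S))$.
- $V$ interprets an $n$-ary predicate symbol as a map $E^n\to\mathcal P(S)$, and an $n$-ary function symbol as a map $E^n\to E$.

Equality is identity, and quantifiers range over $E$. Write $V(\varphi)$ for the set of worlds at which $\varphi$ is true, leaving the variable assignment implicit. The modal clauses are those of [3]:

| Formula | is true at $s$ iff |
|---|---|
| $\Box\varphi$ | $V(\varphi)=S$ |
| $\Box_a\varphi$ | $av(s)\subseteq V(\varphi)$ |
| $\bigcirc(\psi/\varphi)$ | $V(\psi)\in ob(V(\varphi))$ |
| $\bigcirc_a\varphi$ | $V(\varphi)\in ob(av(s))$ and $av(s)\not\subseteq V(\varphi)$ |

The clauses for $\Box_p$ and $\bigcirc_p$ use $pv$ in place of $av$.

Carmo and Jones have considered the following conditions on $ob$; the list is collected in [15].

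- **(a)** $\emptyset\notin ob(X)$.
- **(b)** If $X\cap Y=X\cap Z$, then $Y\in ob(X)$ iff $Z\in ob(X)$.
- **(c)** If $\emptyset\ne\beta\subseteq ob(X)$ and $X\cap\bigcap\beta\ne\emptyset$, then $\bigcap\beta\in ob(X)$.
- **(d)** If $Y\subseteq X\subseteq Z$ and $Y\in ob(X)$, then $(Z\setminus X)\cup Y\in ob(Z)$.
- **(e)** If $Y\subseteq X$, $Z\in ob(X)$ and $Y\cap Z\ne\emptyset$, then $Z\in ob(Y)$.
- **(f)** If $Z\in ob(X)$ and $Z\in ob(Y)$, then $Z\in ob(X\cup Y)$.
- **(g)** If $Y\in ob(X)$, $Z\in ob(Y)$ and $X\cap Y\cap Z\ne\emptyset$, then $Y\cap Z\in ob(X)$.

We write (c⁻) for the restriction of (c) to families with at most two members. We call $X\cap Y$ the *trace* of $Y$ on $X$. Under (a) and (b), the trace of a member of $ob(X)$ is non-empty and belongs to $ob(X)$. This will be used without comment.

A *finitary condition* is a universal first-order sentence in the language of Boolean algebras with one additional binary relation, $Y\in ob(X)$. Examples are (a), (b), (c⁻), (d)–(g), and the unrestricted binary intersection condition of [7].

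**Definition 1.** A *finitary system* is any set of finitary conditions. An *infinitary system* consists of (a), (b), (c) and a subset of $\{\mathrm d,\mathrm e,\mathrm f,\mathrm g\}$. A *system* is either of these. The two systems
$$\{\mathrm a,\mathrm b,\mathrm c,\mathrm f\}\qquad\text{and}\qquad\{\mathrm a,\mathrm b,\mathrm c,\mathrm f,\mathrm g\}$$
are called *exceptional*.

DDL is the system $\{\mathrm a,\mathrm b,\mathrm c,\mathrm d,\mathrm e\}$. A *$\Sigma$-model* is a model whose $ob$ satisfies $\Sigma$. For a set of sentences $\Gamma\cup\{\varphi\}$, we write $\Gamma\models^\Sigma\varphi$ if $\varphi$ is true at every world of a $\Sigma$-model at which all of $\Gamma$ is true. Global premises need no separate treatment, since they can be prefixed with $\Box$.

Part (i) of the next lemma is due to Carmo and Jones (cf. [15]).

**Lemma 1.** *Assume (a) and (b). Then (i) conditions (c) and (d) imply (f), and (ii) conditions (e) and (f) imply (g).*

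*Proof.* (i) Let $Z\in ob(X)\cap ob(Y)$ and $U=X\cup Y$. Applying (d) to the two traces of $Z$ puts $U\setminus(X\setminus Z)$ and $U\setminus(Y\setminus Z)$ in $ob(U)$. Their intersection is the non-empty set $U\cap Z$. So $Z\in ob(U)$ by (c) and (b).

(ii) Let $Y\in ob(X)$, $Z\in ob(Y)$ and $K=X\cap Y\cap Z\neq\emptyset$. Put $X'=(X\setminus Y)\cup K$. By (e), $Z\in ob(X\cap Y)$ and $Y\in ob(X')$. By (b), $Y\cap Z$ belongs to both $ob(X\cap Y)$ and $ob(X')$. These two contexts have union $X$, so (f) applies. ∎

## 3 Classical Higher-order Logic

### 3.1 Syntax of HOL

We use Church's simple type theory with base types $o$ (truth values), $i$ (worlds) and $e$ (individuals). The type $i\to o$ is abbreviated by $\tau$. Terms are formed from typed variables and constants by application and $\lambda$-abstraction. The logical constants are $\neg$, $\vee$, and universal quantification and equality at every type.

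### 3.2 Semantics of HOL

A *Henkin model* $H=\langle\{D_\alpha\},I\rangle$ has non-empty domains, with $D_o=\{T,F\}$ and with each $D_{\alpha\to\beta}$ a set of functions from $D_\alpha$ to $D_\beta$. The logical constants have their intended meanings, and every term has a denotation under every assignment. The model is *standard* if all its function spaces are full. We identify sets with their characteristic functions.

Consequence over Henkin models is written $\models^{\rm HOL}$. We use two corollaries of Henkin's completeness theorem [13, 1, 2]. First, $\models^{\rm HOL}$ is compact. Second, over an effective signature, the consequences of a recursively enumerable (r.e.) set of sentences form an r.e. set.

## 4 Modeling the Logics as Fragments of HOL

### 4.1 Semantical Embedding

The HOL signature contains $av,pv$ of type $i\to\tau$, $ob$ of type $\tau\to\tau\to o$, and a constant $w$ of type $i$. An $n$-ary predicate symbol receives the type $e\to\dots\to e\to\tau$, and an $n$-ary function symbol the type $e\to\dots\to e$. First-order terms are thus HOL terms of type $e$. Formulas are mapped to terms of type $\tau$ as follows, where $u,v$ are variables of type $i$:
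$$\begin{aligned}
\lfloor P(t_1,\dots,t_n)\rfloor&=P\,t_1\cdots t_n, &
\lfloor t_1=t_2\rfloor&=\lambda u\,(t_1=t_2),\\
\lfloor\neg\varphi\rfloor&=\lambda u\,\neg(\lfloor\varphi\rfloor u), &
\lfloor\varphi\vee\psi\rfloor&=\lambda u\,(\lfloor\varphi\rfloor u\vee\lfloor\psi\rfloor u),\\
\lfloor\forall x\,\varphi\rfloor&=\lambda u\,\forall x\,(\lfloor\varphi\rfloor u), &
\lfloor\Box\varphi\rfloor&=\lambda u\,\forall v\,(\lfloor\varphi\rfloor v),\\
\lfloor\Box_a\varphi\rfloor&=\lambda u\,\forall v\,(av\,u\,v\to\lfloor\varphi\rfloor v), &
\lfloor\bigcirc(\psi/\varphi)\rfloor&=\lambda u\,(ob\,\lfloor\varphi\rfloor\,\lfloor\psi\rfloor),
\end{aligned}$$
$$\lfloor\bigcirc_a\varphi\rfloor=\lambda u\,\big(ob\,(av\,u)\,\lfloor\varphi\rfloor\wedge\exists v\,(av\,u\,v\wedge\neg\lfloor\varphi\rfloor v)\big).$$
The operators $\Box_p$ and $\bigcirc_p$ are translated in the same way with $pv$. On propositional formulas this is the translation of [3], up to $\beta$-conversion. We put $\lfloor\Gamma\rfloor w=\{\lfloor\gamma\rfloor w:\gamma\in\Gamma\}$.

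The set $\mathrm{Ax}(\Sigma)$ contains
$$\forall u\,\exists v\,(av\,u\,v),\qquad\forall u\,\forall v\,(av\,u\,v\to pv\,u\,v),\qquad\forall u\,(pv\,u\,u),$$
and one axiom for each condition in $\Sigma$. A finitary condition is transcribed with variables of type $\tau$ and pointwise Boolean operations. Condition (c) is transcribed with a variable $\beta$ of type $\tau\to o$, where $\bigcap\beta$ stands for $\lambda u\,\forall Z\,(\beta Z\to Zu)$. For DDL we obtain the axioms AV, PV1, PV2, OB1–OB5 of [3].

### 4.2 Soundness and Completeness

Let $H$ be a Henkin model of $\mathrm{Ax}(\Sigma)$. Put $S=D_i$ and $A=D_\tau\subseteq\mathcal P(S)$. We write $av$, $pv$, $ob$ also for the interpretations of these constants, so that $ob(X)\subseteq A$ is defined for $X\in A$. Let $|\varphi|\in A$ be the denotation of $\lfloor\varphi\rfloor$ under a given assignment. Unfolding the translation shows that the sets $|\varphi|$ obey the truth clauses of Section 2.

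**Lemma 2.** *$A$ is a Boolean subalgebra of $\mathcal P(S)$ that contains all singletons and all sets $av(s)$ and $pv(s)$. The structure $(A,ob)$ satisfies the finitary conditions in $\Sigma$. If $\Sigma$ is infinitary, it also satisfies (c⁻) and the following first-order condition:*

**(min)** *If $X\cap K\ne\emptyset$ and some member of $ob(X)$ includes $K$, then there is a least member of $ob(X)$ that includes $K$.*

*Proof.* Singletons, complements and unions are denoted by $\lambda$-terms with parameters, and $av(s),pv(s)\in D_\tau$ by their types. The axiom for a finitary condition says exactly that $(A,ob)$ satisfies it.

For (min), let $X,K\in A$. The family $\beta=\{Z\in ob(X):K\subseteq Z\}$ is denoted by a $\lambda$-term with parameters. Hence $\beta\in D_{\tau\to o}$ and $\bigcap\beta\in A$. Under the hypotheses of (min), $\beta$ is non-empty and $\bigcap\beta$ meets $X$. The axiom for (c) then gives $\bigcap\beta\in ob(X)$. For (c⁻), apply (min) to $K=Y\cap Z$, where $Y,Z\in ob(X)$. The least member must be $K$ itself. ∎

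A function $ob':\mathcal P(S)\to\mathcal P(\mathcal P(S))$ *extends* $ob$ if $ob'(X)\cap A=ob(X)$ for all $X\in A$.

**Lemma 3.**

1. *Let $ob'$ extend $ob$. Let $M$ be the model with worlds $S$, individuals $D_e$ and obligation function $ob'$, whose other components are those of $H$. Then $V(\varphi)=|\varphi|$ for all formulas and assignments.*
2. *For every system $\Sigma$, if $\mathrm{Ax}(\Sigma)\cup\lfloor\Gamma\rfloor w\models^{\rm HOL}\lfloor\varphi\rfloor w$, then $\Gamma\models^\Sigma\varphi$.*

*Proof.* Part 1 is proved by induction on $\varphi$. Both sides obey the same clauses, except that one uses $ob'$ and the other $ob$. By the induction hypothesis and Lemma 2, the deontic clauses consult $ob'$ only on pairs of members of $A$, where the two functions agree.

For part 2, take a $\Sigma$-model with a world $s$ at which $\Gamma$ holds and $\varphi$ fails. Form the standard model over its worlds and individuals, interpret $w$ as $s$, and copy the other components. This model satisfies $\mathrm{Ax}(\Sigma)$. By part 1 it satisfies $\lfloor\Gamma\rfloor w$ and refutes $\lfloor\varphi\rfloor w$. ∎

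For the converse of part 2 we need an extension of $ob$ that satisfies $\Sigma$. We use set-theoretic notation for the operations of any Boolean algebra.

**Lemma 4.** *There are an elementary extension $(A^*,ob^*)$ of $(A,ob)$ and Boolean homomorphisms*
$$h:\mathcal P(S)\to A^*,\qquad \mathrm{st}:A^*\to\mathcal P(S),$$
*both of which are the identity on $A$, such that $\mathrm{st}(hX)=X$ for all $X\subseteq S$. In particular, $h$ is injective.*

*Proof.* Let $C$ be a finite subalgebra of $\mathcal P(S)$. We first embed $C$ in $A$, keeping $C\cap A$ fixed. Let $U$ be an atom of $C\cap A$, and let $U_1,\dots,U_m$ be the atoms of $C$ below it. Choose $s_k\in U_k$ for $2\le k\le m$. Send $U_k$ to $\{s_k\}$ for $k\geq2$, and send $U_1$ to $U\setminus\{s_2,\dots,s_m\}$. These images are non-empty members of $A$ and partition $U$. Doing this for every $U$, and extending by unions, gives the embedding.

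Now take the elementary diagram of $(A,ob)$. Add the atomic diagram of the Boolean algebra $\mathcal P(S)$, using the existing names for members of $A$ and new constants for the other sets. A finite part of the second diagram mentions only members of some finite subalgebra $C$. So it can be satisfied in $(A,ob)$ by the embedding just constructed. First-order compactness yields $(A^*,ob^*)$ and an embedding $h$ that fixes $A$.

Each singleton $\{s\}$ is an atom of $A$, and hence of $A^*$. Therefore $\mathrm{st}(W)=\{s\in S:\{s\}\subseteq W\}$ defines a homomorphism. Since $\{s\}=h\{s\}$, we have $\{s\}\subseteq hX$ iff $s\in X$. Thus $\mathrm{st}(hX)=X$. ∎

As in nonstandard analysis, we call $\mathrm{st}(W)$ the *standard part* of $W$.

**Lemma 5.** *If $\Sigma$ is finitary, then $ob$ has an extension satisfying $\Sigma$.*

*Proof.* Let $Y\in ob'(X)$ iff $hY\in ob^*(hX)$. This extends $ob$, and $h$ is an isomorphism from $(\mathcal P(S),ob')$ onto a substructure of $(A^*,ob^*)$. Universal sentences pass to substructures. ∎

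The map $h$ need not preserve infinite intersections, so this construction does not secure (c). We therefore allow $hY$ to be enlarged, as long as its standard part stays the same.

**Lemma 6.** *Let $\Sigma$ be infinitary. Suppose that it contains (d), or both (e) and (f), or neither (f) nor (g). Then $ob$ has an extension satisfying $\Sigma$.*

*Proof.* Let $Y\in ob'(X)$ iff $X\cap Y\ne\emptyset$ and there is a *witness*, that is, an element $W$ with
$$W\in ob^*(hX),\qquad hY\subseteq W,\qquad\mathrm{st}(W)=Y.$$
By elementarity, $(A^*,ob^*)$ satisfies (min) and the finitary conditions in $\Sigma$.

*Extension.* Let $X,Y\in A$. If $Y\in ob(X)$, then $Y$ is its own witness. Conversely, let $Y\in ob'(X)$ with witness $W$. By elementarity, some member of $ob(X)$ includes $Y$. Let $L$ be the least one. By elementarity again, $L$ is also the least member of $ob^*(X)$ that includes $Y$, so $L\subseteq W$. Hence $Y\subseteq L=\mathrm{st}(L)\subseteq\mathrm{st}(W)=Y$, and $Y=L\in ob(X)$.

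*Conditions (a) and (b).* Condition (a) is immediate. Suppose that $W$ witnesses $Y\in ob'(X)$ and that $X\cap Y=X\cap Z$. Then $(W\cap hX)\cup(hZ\setminus hX)$ has the same trace on $hX$ as $W$, includes $hZ$, and has standard part $Z$. So it witnesses $Z\in ob'(X)$.

*Condition (c).* Let $\emptyset\ne\beta\subseteq ob'(X)$, and suppose that $Y=\bigcap\beta$ meets $X$. Then $hY$ meets $hX$, and every witness for a member of $\beta$ includes $hY$. By (min), there is a least $W\in ob^*(hX)$ that includes $hY$. It lies below all these witnesses, so $\mathrm{st}(W)\subseteq Z$ for each $Z\in\beta$. Thus $\mathrm{st}(W)=Y$, and $W$ witnesses $Y\in ob'(X)$.

*Condition (d), if it is in $\Sigma$.* Let $Y\subseteq X\subseteq Z$, and let $W$ witness $Y\in ob'(X)$. By (b) and (d) in $A^*$, the element $(hZ\setminus hX)\cup(W\cap hX)$ belongs to $ob^*(hZ)$. It witnesses $(Z\setminus X)\cup Y\in ob'(Z)$.

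*Condition (e), if it is in $\Sigma$.* Let $Y\subseteq X$ and $Y\cap Z\ne\emptyset$, and let $W$ witness $Z\in ob'(X)$. Then $W$ meets $hY$, so $W\in ob^*(hY)$. Thus $W$ witnesses $Z\in ob'(Y)$.

*Condition (f), if it is in $\Sigma$.* By hypothesis, $\Sigma$ contains (d) or (e). In the first case Lemma 1(i) applies to $ob'$. In the second case, let $W_j$ witness $Z\in ob'(X_j)$ for $j=1,2$, and put
$$W=hZ\cup(W_1\cap hX_1)\cup(W_2\cap hX_2),\qquad K_j=hX_j\setminus(W\setminus W_j).$$
Then $K_j\cap W=hX_j\cap W_j=K_j\cap W_j$, and this element is non-empty. By (e) and (b), $W\in ob^*(K_j)$. Since $hZ\subseteq W_1$, we have
$$hX_1\setminus K_1\subseteq W\setminus W_1\subseteq W_2\cap hX_2\subseteq K_2 ,$$
and symmetrically $hX_2\setminus K_2\subseteq K_1$. So $K_1\cup K_2=h(X_1\cup X_2)$, and (f) gives $W\in ob^*(h(X_1\cup X_2))$. Finally, $hZ\subseteq W$ and $\mathrm{st}(W)=Z$.

*Condition (g), if it is in $\Sigma$.* By hypothesis, $\Sigma$ contains both (e) and (f), or it contains (d). In the first case Lemma 1(ii) applies to $ob'$. In the second case, let $W_1$ witness $Y\in ob'(X)$ and $W_2$ witness $Z\in ob'(Y)$, where $X\cap Y\cap Z\ne\emptyset$. Since $hY\subseteq W_1$, conditions (b) and (d) give
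$$W:=(W_1\setminus hY)\cup(W_2\cap hY)\in ob^*(W_1).$$
We have $h(Y\cap Z)\subseteq W\subseteq W_1$, so $W$ meets $hX$. By (g), $W=W_1\cap W\in ob^*(hX)$. Its standard part is $Y\cap Z$, so it witnesses $Y\cap Z\in ob'(X)$. ∎

Lemma 6 covers twelve infinitary systems. Two non-exceptional ones remain.

**Lemma 7.** *If $\Sigma=\{\mathrm a,\mathrm b,\mathrm c,\mathrm g\}$, then $ob$ has an extension satisfying $\Sigma$.*

*Proof.* For $X\notin A$, put $ob'(X)=\emptyset$. For $X\in A$, let $Y\in ob'(X)$ iff
$$\emptyset\ne X\cap Y=X\cap\textstyle\bigcap\beta\quad\text{for some non-empty }\beta\subseteq ob(X).$$
Conditions (a) and (b) are immediate, and (c) follows by taking the union of the families $\beta$ involved.

Clearly $ob(X)\subseteq ob'(X)$. Suppose that $X,Y\in A$ and that $\beta$ shows $Y\in ob'(X)$. Let $L$ be the least member of $ob(X)$ that includes $X\cap Y$. Then $L\subseteq\bigcap\beta$, so $X\cap L=X\cap Y$. Hence $Y\in ob(X)$ by (b), and $ob'$ extends $ob$.

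For (g), let $Y\in ob'(X)$, $Z\in ob'(Y)$ and $X\cap Y\cap Z\ne\emptyset$. Then $X,Y\in A$, and so $Y\in ob(X)$. Write $Y\cap Z=Y\cap\bigcap\beta$ with $\emptyset\neq\beta\subseteq ob(Y)$. Each $Z'\in\beta$ meets $X\cap Y$, so $Y\cap Z'\in ob(X)$ by (g). The intersection of the sets $Y\cap Z'$ is $Y\cap Z$, which therefore belongs to $ob'(X)$. ∎

**Lemma 8.** *If $\Sigma=\{\mathrm a,\mathrm b,\mathrm c,\mathrm e,\mathrm g\}$, then $ob$ has an extension satisfying $\Sigma$.*

*Proof.* For $U,K\subseteq S$, call $U$ *$K$-stable* if
$$U\subseteq Z\quad\text{for all }X',Z\in A\text{ with }Z\in ob(X'),\ U\cup K\subseteq X'\text{ and }K\subseteq Z.$$
If $K\subseteq K'$, then every $K$-stable set is $K'$-stable. Let $Y\in ob'(X)$ iff the trace $K=X\cap Y$ has the following two properties:

1. $\emptyset\ne K\subseteq T$ for some $T\in A$ with $T\in ob(T)$;
2. every $K$-stable subset of $X$ is included in $K$.

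Conditions (a) and (b) are immediate. In each of (c), (e) and (g), the trace $K$ in the conclusion is a non-empty subset of a trace in the premises, so property 1 is inherited. For property 2, let $U$ be a $K$-stable subset of the context in the conclusion. We use the notation of Section 2.

- In (c), $U$ is $(X\cap Y)$-stable for every $Y\in\beta$. So $U\subseteq X\cap\bigcap\beta=K$.
- In (e), $U\subseteq Y\subseteq X$ and $U$ is $(X\cap Z)$-stable. So $U\subseteq Y\cap Z=K$.
- In (g), $U\subseteq X$ is $(X\cap Y)$-stable, so $U\subseteq Y$. It is also $(Y\cap Z)$-stable, so $U\subseteq Z$. Thus $U\subseteq K$.

It remains to show that $ob'$ extends $ob$. Let $X,Y\in A$ and $K=X\cap Y$. If $Y\in ob(X)$, then $K\in ob(K)$ by (b) and (e), which gives property 1. Property 2 follows from the definition of stability with $X'=X$ and $Z=Y$.

Conversely, assume properties 1 and 2. By (e) and (b), property 1 gives $K\in ob(K)$. If $K=X$, then $Y\in ob(X)$ by (b). Otherwise $X$ is not $K$-stable, so there are $X'\supseteq X$ and $Z\in ob(X')$ with $K\subseteq Z$. By (e), $Z\in ob(X)$. Hence there is a least $L\in ob(X)$ that includes $K$, and $L\subseteq X$ by (b).

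We claim that $L$ is $K$-stable. Let $Z'\in ob(X'')$ with $L\subseteq X''$ and $K\subseteq Z'$. Then $Z'\in ob(L)$ by (e), and so $L\cap Z'\in ob(X)$ by (g). Since $L$ is least, $L\subseteq Z'$. This proves the claim. Property 2 now gives $L=K$, so $Y\in ob(X)$ by (b). ∎

**Theorem 1 (Strong Soundness and Completeness of the Embedding).** *Let $\Sigma$ be a system that is not exceptional. For every set $\Gamma\cup\{\varphi\}$ of first-order sentences,*
$$\Gamma\models^\Sigma\varphi\quad\text{if and only if}\quad\mathrm{Ax}(\Sigma)\cup\lfloor\Gamma\rfloor w\models^{\rm HOL}\lfloor\varphi\rfloor w .$$
*Moreover, for every Henkin model of $\mathrm{Ax}(\Sigma)$ there is a $\Sigma$-model with the same worlds, the same individuals and the same truth sets.*

*Proof.* Given a Henkin model of $\mathrm{Ax}(\Sigma)$, one of Lemmas 5–8 provides an extension of $ob$ that satisfies $\Sigma$. Lemma 3(1) then gives the last assertion. In particular, a Henkin model of $\mathrm{Ax}(\Sigma)\cup\lfloor\Gamma\rfloor w$ that refutes $\lfloor\varphi\rfloor w$ yields a $\Sigma$-model in which $\Gamma$ holds and $\varphi$ fails at $I(w)$. This proves the direction from left to right. The other direction is Lemma 3(2). ∎

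The constant $w$ does not occur in $\mathrm{Ax}(\Sigma)$. So the theorem of [3] is the special case in which $\Sigma$ is DDL, $\Gamma$ is empty and $\varphi$ is propositional.

**Corollary 1.** *Let $\Sigma$ be a non-exceptional system, for instance DDL. Then first-order $\Sigma$-consequence is compact. If $\Sigma$ is finite, the $\Sigma$-valid sentences form an r.e. set. The right-hand side of Theorem 1 has the same truth value in Henkin semantics and in standard semantics.*

*Proof.* The first two claims follow from Theorem 1 and Section 3.2. Henkin consequence implies standard consequence. Standard consequence implies $\Gamma\models^\Sigma\varphi$, because the proof of Lemma 3(2) uses only standard models. Theorem 1 closes the circle. ∎

**Remark 1.** Carmo and Jones's own clause for $\bigcirc(\psi/\varphi)$ requires that $V(\varphi)$ meet $V(\psi)$, and that $V(\psi)\in ob(X')$ for all $X'\subseteq V(\varphi)$ that meet $V(\psi)$. It is translated with a quantifier of type $\tau$. Theorem 1 also holds with this clause for every non-exceptional system other than $\{\mathrm a,\mathrm b,\mathrm c,\mathrm g\}$, about which we make no claim.

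Indeed, under (a), (b) and (e) the two clauses are equivalent, in deontic and in Henkin models. This covers the system of Lemma 8. For Lemmas 5 and 6, suppose that the clause holds in $(A,ob)$ for a context $X$ and a proposition $Y$. By elementarity, $Y\in ob^*(hX')$ for every $X'\subseteq X$ that meets $Y$. So $Y\in ob'(X')$ in both constructions. Conversely, the clause for $ob'$ implies the clause for $ob$, since $ob'$ extends $ob$. Thus the induction in Lemma 3 goes through.

### 4.3 The Exceptional Systems

We first show that propositional validity is captured for the exceptional systems as well. The construction changes the set of worlds, so that each context has only finitely many obligatory traces.

**Lemma 9.** *Let $\Sigma$ be exceptional, let $H$ be a Henkin model of $\mathrm{Ax}(\Sigma)$, and let $\chi$ be a propositional formula with $|\chi|\neq\emptyset$. Then $\chi$ is true at some world of a $\Sigma$-model.*

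*Proof.* Let $B\subseteq A$ be the finite algebra generated by the sets $|\psi|$, for $\psi$ a subformula of $\chi$. For $s\in S$, let $B_s\subseteq A$ be the finite algebra generated by $B$, $av(s)$ and $pv(s)$. Put
$$J_s=\{s\}\times\mathbb N,\qquad J=\{0\}\cup\bigcup_{s\in S}J_s,\qquad S'=S\times J.$$
For $X\subseteq S'$ and $j\in J$, write $X_j=\{u:(u,j)\in X\}$. Define $V'(p)=|p|\times J$ and
$$av'(s,j)=av(s)\times(\{0\}\cup J_s),\qquad pv'(s,j)=\big(pv(s)\times(\{0\}\cup J_s)\big)\cup\{(s,j)\}.$$
These maps meet the requirements on a model. The first-order components are chosen arbitrarily.

Call $X\subseteq S'$ *admissible* if it has the following properties.

- (A1) $X_j\subseteq X_0$ for all $j$.
- (A2) For each $s$ there is $X[s]\in B_s$ with $X_j=X[s]$ for all but finitely many $j\in J_s$.
- (A3) $X_0$ is the union of finitely many of the sets $X[s]$.

In that case $X[s]\subseteq X_0\in A$. The sets $av'(s,j)$, $pv'(s,j)$ and $U\times J$ with $U\in B$ are admissible. The union of two admissible sets is admissible, with $(X\cup X')[s]=X[s]\cup X'[s]$.

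Let $Y\in ob'(X)$ iff $X$ is admissible and the following hold.

- (O1) $X_0\cap Y_0\in ob(X_0)$.
- (O2) $X_j\cap Y_j=X_j\cap Y_0$ for all $j$.
- (O3) $X[s]\cap Y_0\in B_s$ for all $s$.

By (A1) and (O2), if $Y\in ob'(X)$ and $(u,j)\in X\cap Y$, then $u\in X_0\cap Y_0$.

*Conditions (a) and (b).* The first follows from (O1). The second holds because, by (A1), the three requirements depend only on $X\cap Y$.

*Condition (c).* By (O2) and (A3), the trace of a member $Y$ of $ob'(X)$ is determined by the sets $X[s]\cap Y_0$ for a fixed finite collection of worlds $s$. By (O3), there are only finitely many such traces. Given (b), it therefore suffices to check (c⁻). Let $Y,Z\in ob'(X)$ with $X\cap Y\cap Z\ne\emptyset$. Then $X_0\cap Y_0\cap Z_0\neq\emptyset$, so (c⁻) in $H$ gives (O1) for $Y\cap Z$. Properties (O2) and (O3) are preserved by intersection.

*Condition (f).* Let $Z\in ob'(X)\cap ob'(X')$. The set $T=(X_0\cup X'_0)\cap Z_0$ belongs to $A$. By (b), it belongs to $ob(X_0)$ and to $ob(X'_0)$. So (f) in $H$ gives (O1) for the context $X\cup X'$. Properties (O2) and (O3) follow by taking unions.

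*Condition (g), if it is in $\Sigma$.* Let $Y\in ob'(X)$, $Z\in ob'(Y)$ and $X\cap Y\cap Z\ne\emptyset$. Then $Y$ is admissible, so $Y_0\in A$ and $Y_0\in ob(X_0)$. Also $Y_0\cap Z_0\in ob(Y_0)$ and $X_0\cap Y_0\cap Z_0\ne\emptyset$. Thus (g) and (b) in $H$ give (O1) for $Y\cap Z$ in the context $X$. Next, (O2) holds because
$$X_j\cap Y_j\cap Z_j=X_j\cap Y_j\cap Z_0=X_j\cap Y_0\cap Z_0 .$$
For (O3), choose $j\in J_s$ with $X_j=X[s]$ and $Y_j=Y[s]$. The same equation gives
$$X[s]\cap Y_0\cap Z_0=X[s]\cap(Y[s]\cap Z_0)\in B_s.$$

We have defined a $\Sigma$-model. For admissible $X$ and $U\in B$, the set $U\times J$ automatically satisfies (O2) and (O3). Hence
$$U\times J\in ob'(X)\iff U\in ob(X_0),\qquad X\subseteq U\times J\iff X_0\subseteq U.$$
The $0$-sections of $av'(s,j)$ and $pv'(s,j)$ are $av(s)$ and $pv(s)$. By induction it follows that $V'(\psi)=|\psi|\times J$ for every subformula $\psi$ of $\chi$. In particular, $V'(\chi)\ne\emptyset$. ∎

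**Theorem 2.** *For every system $\Sigma$, exceptional or not, the equivalence in Theorem 1 holds whenever $\Gamma\cup\{\varphi\}$ is a finite set of propositional formulas.*

*Proof.* By Theorem 1 we may assume that $\Sigma$ is exceptional. Use Lemma 3(2) for one direction, and Lemma 9 with $\chi=\bigwedge\Gamma\wedge\neg\varphi$ for the other. ∎

Neither restriction in Theorem 2 can be dropped. The reason is a configuration that (c) and (f) exclude, although they permit all its finite parts.

**Lemma 10.** *If $ob$ satisfies (c) and (f), then there are no sets $X^0,X^1,R$ and $C_0\supseteq C_1\supseteq\cdots$ such that, with $K=R\cap C_0$:*

1. *$K\cap X^0\cap X^1\ne\emptyset$, $\;R\in ob(X^0\cup X^1)$ and $K\notin ob(X^0\cup X^1)$;*
2. *$K\subseteq C_n$ and $C_n\in ob(X^{n\bmod2})$ for all $n$.*

*Proof.* Suppose that there are such sets, and let $C=\bigcap_nC_n$. Then $K\subseteq C$, so $C$ meets $X^0$ and $X^1$. The set $C$ is the intersection of the $C_n$ with even $n$, and also of those with odd $n$. By (c), $C\in ob(X^0)\cap ob(X^1)$. By (f), $C\in ob(X^0\cup X^1)$. Since $R\cap C=K$, condition (c) gives $K\in ob(X^0\cup X^1)$, a contradiction. ∎

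Now take two distinct new points $s_0,s_1$, and put
$$S=\{s_0,s_1\}\cup\{(m,k):m\in\mathbb N,\ -1\le k\le m\},\qquad X^0=S\setminus\{s_0\},\qquad X^1=S\setminus\{s_1\}.$$
For $0\le n\le m$, let
$$C_{m,n}=\{(m,k):n\le k\le m\},\qquad R_m=\{(m,-1),(m,m)\}.$$
Let $av(s)=pv(s)=\{s\}$, and define
$$ob(X^l)=\{Y:X^l\cap Y=C_{m,n}\text{ for some }n\le m\text{ with }n\equiv l \ (\mathrm{mod}\ 2)\},\qquad ob(S)=\{R_m:m\in\mathbb N\}.$$
For all other $X$, let $ob(X)=\emptyset$. Call this structure $N$.

**Lemma 11.** *$N$ satisfies (a), (b), (c), (f) and (g). For each $m$, the sets $X^0$, $X^1$, $R_m$ and $C_{m,0}\supseteq\dots\supseteq C_{m,m}$ satisfy item 1 of Lemma 10, and item 2 for $n\le m$.*

*Proof.* Conditions (a) and (b) are clear. Within one context, obligatory traces with different $m$ are disjoint, and those with the same $m$ form a finite chain. This gives (c).

Only $X^0$, $X^1$ and $S$ have obligations, so the only non-trivial instance of (f) concerns $X^0$ and $X^1$. If $Y$ belonged to both $ob(X^0)$ and $ob(X^1)$, then $Y\cap X^0\cap X^1$ would equal some $C_{m,n}$ with $n$ even and some $C_{m',n'}$ with $n'$ odd. This is impossible, so (f) holds.

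In the premises of (g), both $X$ and $Y$ would be among the three cofinite contexts. But obligatory traces are finite, so (g) holds vacuously.

The last assertion follows from $R_m\cap C_{m,0}=\{(m,m)\}$ and $X^0\cup X^1=S$. ∎

**Theorem 3 (Failure of Faithfulness).** *Let $\Sigma$ be exceptional.*

1. *Propositional $\Sigma$-consequence is not compact. The equivalence in Theorem 1 fails for some infinite set $\Gamma$ of propositional formulas and $\varphi=\bot$.*
2. *The set of $\Sigma$-valid first-order sentences is not r.e., and not even arithmetical. The equivalence in Theorem 1 fails for $\Gamma=\emptyset$ and some first-order sentence $\varphi$.*

*The first failure persists under any formula-by-formula translation into HOL with Henkin semantics and any fixed set of axioms. The second persists under any computable translation and any r.e. set of axioms.*

*Proof.* (1) Take propositional symbols $a_0,a_1,r,p_0,p_1,\dots$, and let $q$ abbreviate $r\wedge p_0$. Let $\Gamma$ consist of the formulas
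$$\begin{aligned}
\delta&=\Diamond(q\wedge a_0\wedge a_1)\wedge\bigcirc(r/a_0\vee a_1)\wedge\neg\bigcirc(q/a_0\vee a_1),\\
\delta_n&=\bigcirc(p_n/a_{n\bmod2})\wedge\Box(q\to p_n)\wedge\Box(p_{n+1}\to p_n)\qquad(n\in\mathbb N).
\end{aligned}$$
By Lemma 10, $\Gamma\models^\Sigma\bot$. By Lemma 11, each set $\{\delta,\delta_0,\dots,\delta_m\}$ is satisfied in $N$: interpret $a_l$ as $X^l$, $r$ as $R_m$, and $p_n$ as $C_{m,n}$ for $n\le m$ and as $\emptyset$ for $n>m$. So $\models^\Sigma$ is not compact. Since $\models^{\rm HOL}$ is compact, no formula-by-formula translation is faithful for all subsets of $\Gamma$. For our translation, Theorem 2 covers the finite subsets, and compactness shows that the equivalence fails for $\Gamma$ itself.

(2) Let $\mathsf Q$ be the conjunction of the axioms of Robinson arithmetic. Write $x\le y$ for $\exists z\,(z+x=y)$ and $\mathrm{ev}(x)$ for $\exists z\,(z+z=x)$. We use two standard facts about $\mathsf Q$ [12, Ch. I]. For each numeral $\bar n$ it proves $\forall x\,(x\le\bar n\vee\bar n\le x)$, and it proves that every $x\le\bar n$ is one of $\bar0,\dots,\bar n$. So in a model of $\mathsf Q$, a nonstandard element lies above all numerals, and $\mathrm{ev}(\bar n)$ holds iff $n$ is even.

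Take a unary predicate $R$ and a binary predicate $P$, and let $q(y)$ abbreviate $R(y)\wedge P(y,0)$. Obtain $\delta(y)$ from $\delta$ by replacing $r$ with $R(y)$ and $p_0$ with $P(y,0)$. Define
$$\begin{aligned}
\varepsilon(y,x)={}&\big(\mathrm{ev}(x)\to\bigcirc(P(y,x)/a_0)\big)\wedge\big(\neg\mathrm{ev}(x)\to\bigcirc(P(y,x)/a_1)\big)\\
&\wedge\Box\big(q(y)\to P(y,x)\big)\wedge\Box\big(P(y,x+1)\to P(y,x)\big),\\
\theta={}&\mathsf Q\wedge\forall y\,\big(\delta(y)\wedge\forall x\,(x\le y\to\varepsilon(y,x))\big).
\end{aligned}$$

By Lemma 11, $\theta$ holds in $N$ with the standard natural numbers as individuals. Here $a_l$ is interpreted as $X^l$, $R(m)$ as $R_m$, and $P(m,n)$ as $C_{m,n}$ for $n\le m$ and as $\emptyset$ otherwise.

Conversely, suppose that $\theta$ holds at a world of a $\Sigma$-model that has a nonstandard individual $m$. Then $\delta(m)$ holds, and so does $\varepsilon(m,\bar n)$ for every $n\in\mathbb N$. The truth sets of $a_0$, $a_1$, $R(m)$ and the formulas $P(m,\bar n)$ contradict Lemma 10. Hence the individuals of every $\Sigma$-model of $\theta$ form a copy of the standard model of arithmetic.

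Function symbols and equality do not depend on the world. So for every sentence $\sigma$ of arithmetic,
$$\models^\Sigma\theta\to\sigma\quad\text{if and only if}\quad\mathbb N\models\sigma.$$
By Tarski's theorem, the $\Sigma$-valid sentences do not form an arithmetical set. On the other hand, the sentences whose images under a computable translation follow in HOL from an r.e. set of axioms form an r.e. set. The two sets therefore differ. ∎

## 5 Conclusion

The embedding of DDL in HOL is faithful for arbitrary sets of constant-domain first-order premises. With the truth clauses of [3], the same is true for all finitary systems and for exactly fourteen of the sixteen infinitary ones. The exceptions are the systems that combine infinite intersections with unions of contexts but contain neither (d) nor (e). For these, the embedding remains faithful for finite propositional problems. For each finite non-exceptional system, any Henkin-complete calculus for HOL is thus a strongly complete calculus for the first-order deontic logic.

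Several questions remain. First, the proofs given here have not been machine-checked. Second, under Carmo and Jones's original clause for conditional obligation, Remark 1 leaves three infinitary systems unclassified: the two exceptional ones and $\{\mathrm a,\mathrm b,\mathrm c,\mathrm g\}$. Third, it would be useful to have a syntactic criterion for the sets of finitary conditions that can be combined with (c) without losing strong faithfulness.

## References

1. P. B. Andrews. General models and extensionality. *J. Symbolic Logic* 37 (1972), 395–397.
2. C. Benzmüller, C. Brown, M. Kohlhase. Higher-order semantics and extensionality. *J. Symbolic Logic* 69 (2004), 1027–1088.
3. C. Benzmüller, A. Farjami, X. Parent. Faithful semantical embedding of a dyadic deontic logic in HOL. arXiv:1802.08454, 2018.
4. C. Benzmüller, A. Farjami, X. Parent. Dyadic deontic logic in HOL: faithful embedding and meta-theoretical experiments. In *New Developments in Legal Reasoning and Logic*, Springer, 2022, 353–377.
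5. C. Benzmüller, D. Kirchner. First-order modal logic in HOL: deep and shallow embeddings with automated faithfulness. arXiv:2607.10880, 2026.
6. C. Benzmüller, L. Pasetto. Sound and complete calculi for deep and shallow embeddings of modal logics in HOL. arXiv:2612.08781, 2026.
7. J. Carmo, A. J. I. Jones. A new approach to contrary-to-duty obligations. In *Defeasible Deontic Logic*, Kluwer, 1997, 317–344.
8. J. Carmo, A. J. I. Jones. Deontic logic and contrary-to-duties. In *Handbook of Philosophical Logic*, 2nd ed., vol. 8, Kluwer, 2002, 265–343.
9. J. Carmo, A. J. I. Jones. Completeness and decidability results for a logic of contrary-to-duty conditionals. *J. Logic Comput.* 23 (2013), 585–626.
10. J. Carmo, A. J. I. Jones. Carmo and Jones' logic for contrary-to-duty obligations revised. *J. Logic Comput.* 32 (2022), 1352–1364.
11. J. Forster, L. Schröder. Non-iterative modal logics are coalgebraic. arXiv:2006.05396, 2020.
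12. P. Hájek, P. Pudlák. *Metamathematics of First-Order Arithmetic*. Springer, 1993.
13. L. Henkin. Completeness in the theory of types. *J. Symbolic Logic* 15 (1950), 81–91.
14. B. Kjos-Hanssen. A conflict between some semantic conditions of Carmo and Jones for contrary-to-duty obligations. *Studia Logica* 105 (2017), 173–178.
15. B. Kjos-Hanssen. Classification and deontic explosion for contrary-to-duty obligations. arXiv:2604.17703, 2026.
16. A. W. Kocurek, J. Walsh, Y. Weiss. Stalnaker's logical problem of conditionals is unsolvable. arXiv:2608.07387, 2026.
17. T. J. Surendonk. Canonicity for intensional logics without iterative axioms. *J. Philosophical Logic* 26 (1997), 391–409.
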